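# Envelopes and the resolution limit of principal components

Claude

*Autonomous unpublished manuscript*

## Abstract

An envelope is generated by a coefficient matrix with $r$ columns, but its dimension $u$ can be much larger than $r$. The additional directions must be separated by means of a $p\times p$ covariance matrix, and we ask what they cost in sample size. For Gaussian data with interleaved material and immaterial eigenvalues and balanced envelope scores, the minimax rate of the normalized squared subspace error is $\min\{1,up/(rn)\}$. Below the threshold $n\asymp up/r$, each column of the coefficient matrix reveals only about $n/p$ envelope dimensions. These limits hold even when the coefficients, eigenvalues and scores are known. They are attained by a kernel-smoothed version of Non-Iterative Envelope Component Estimation (NIECE), which needs two eigendecompositions and no gap between material and immaterial eigenvalues. In contrast, for $r=1$ and $u=o(p)$, every method that selects individual principal components needs at least of order $p^2/\log p$ observations. The theory is non-asymptotic and covers response and predictor envelopes in linear regression, logistic regression and the Cox model.

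## 1 Introduction

Envelope methods (Cook, Li and Chiaromonte, 2010; Cook and Zhang, 2015) reduce the data to the smallest invariant subspace of a covariance matrix that contains the parameter of interest. Zhang, Deng and Mai (2023), henceforth ZDM, estimate this subspace by scoring the sample principal components and keeping the best $u$. The error of their NIECE procedure is controlled by an eigenvalue gap and a score gap.

Once that error is normalized, the envelope dimension plays no explicit role in the bound. Yet the parameter supplies at most $r$ directions. The others arise by splitting these along eigenvectors, which are observed only through a sample covariance matrix. This suggests two questions. (i) How many envelope dimensions can any method recover from $n$ observations? (ii) Can a non-iterative procedure recover that many when no individual principal component is estimable?

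We answer both by providing (a) a smoothed NIECE algorithm with an error bound for arbitrary spectra; (b) lower bounds for any given spectrum and coefficient matrix; and (c) the resulting sharp sample size $up/r$ for interleaved spectra. We also show that operator-norm perturbation theory cannot reach this sample size.

### 1.1 Envelopes: definition and sampling model

Let $M>0$ be a $p\times p$ covariance matrix, let $0\ne\beta\in\mathbb R^{p\times r}$, and put $U=\beta\beta^T$. The envelope $\mathcal E=\mathcal E_M(U)$ is the smallest $M$-invariant subspace containing $\operatorname{span}(\beta)$. Its dimension $u$ is assumed known.

Fix an orthonormal eigenbasis $v_1,\dots,v_p$ of $M$, with eigenvalues $\lambda_j$, such that each $v_j$ is either *material* (in $\mathcal E$) or *immaterial* (in $\mathcal E^\perp$). The envelope scores of ZDM are $\phi_j=v_j^TUv_j$. Their score gap $\Delta_U$ is the smallest material score.

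We assume that, with all other parameters fixed, the likelihood for $M$ is that of $n$ independent vectors $Z_i\sim N(0,M)$. For a predictor envelope these are the predictors, and the conditional model for the response is arbitrary. For a response envelope they are the regression errors. The algorithm uses a matrix $\widehat M$ distributed as $n^{-1}\sum_iZ_iZ_i^T$ and any pilot estimator $\widehat\beta$. The two may be dependent.

### 1.2 A brief overview of existing error bounds

For fixed dimensions, likelihood theory provides asymptotic variances that do not require eigenvalue gaps (Cook et al., 2010; Cook, Helland and Su, 2013).

The closest non-asymptotic result is Theorem 1 of ZDM. It bounds the normalized squared error by $4\epsilon^2/\Delta^2$, where $\epsilon$ bounds the operator-norm errors and $\Delta$ is the minimal eigenvalue gap. For $p$ evenly spaced eigenvalues this is of order $p^3/n$. Bounds for the related Krylov spaces depend on their conditioning (Finocchio and Krivobokova, 2023; Castelli, 2026). Kwon and Zou (2023) and Jacobson and Kwon (2025) derive limiting risks for envelope methods, but these concern prediction.

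We know of no earlier result that determines how the optimal subspace error depends on $u$ and $r$.

### 1.3 Envelopes and unresolved principal components

The following heuristic explains the results. Suppose the eigenvalues fill a fixed interval. A population eigenvector is then spread mostly over sample eigenvectors whose eigenvalues lie within about $p/n$ of its own (Ledoit and Péché, 2011; Allez and Bouchaud, 2012). This width is much smaller than the operator-norm error $\sqrt{p/n}$. The data therefore distinguish about $n/p$ spectral bands, and $\beta$ marks at most $r$ directions in each.

Our proofs draw on several established ideas. The smoothed score matrix below is a weighted controllability Gramian, and its local gap parallels the wave-packet criterion of Ramdani et al. (2005). We analyze it by Gaussian integration by parts and the Poincaré inequality, as in Pastur and Shcherbina (2011). The first lower bound adapts the equivariant information inequalities of Wahl (2022) to rotations that fix $\beta$. The second uses the Bakry–Émery criterion on a compact group, a familiar device for weakly coupled matrix models (see Anderson, Guionnet and Zeitouni, 2010, Section 4.4).

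### 1.4 Notation and organization

We write $P_{\mathcal S}$ for the projection onto $\mathcal S$, $Q_{\mathcal S}=I-P_{\mathcal S}$, and $\|\cdot\|$ for the Euclidean or operator norm. For a $u$-dimensional estimator, the loss is
$$
\mathcal D^2=\frac{\|P_{\widehat{\mathcal E}}-P_{\mathcal E}\|_F^2}{2u}=1-\frac{\operatorname{tr}(P_{\widehat{\mathcal E}}P_{\mathcal E})}{u}.
$$
We call $\operatorname{tr}(P_{\widehat{\mathcal E}}P_{\mathcal E})$ the number of *captured dimensions*. For an interval $J$, $\Pi_J$ is the spectral projection of $M$, and $\Gamma_J$ has as columns the material eigenvectors with eigenvalues in $J$. An *$h$-window* is a closed interval of length $h$. Constants $c,C>0$ are absolute unless stated otherwise.

Section 2 introduces the algorithm, Section 3 gives the lower bounds, and Section 4 combines them. Section 5 discusses practical issues. Proofs are in the Supplementary Materials.

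## 2 Smoothed Non-Iterative Envelope Estimation

### 2.1 Population algorithm and local score gaps

Let $\psi(t)=\sqrt2\cos(\pi t)1\{|t|\le1/2\}$. Its autocorrelation is Bohman's kernel
$$
\kappa(t)=\{(1-|t|)\cos(\pi t)+\pi^{-1}\sin(\pi|t|)\}\,1\{|t|\le1\}.
$$

1. Input: $M$, $U$, the dimension $u$ and a bandwidth $h>0$.
2. Compute the eigenpairs $(\lambda_j,v_j)$ of $M$.
3. Form the *smoothed score matrix*
$$
W_h=\sum_{i,j}\kappa\Big(\frac{\lambda_i-\lambda_j}{h}\Big)(v_i^TUv_j)\,v_iv_j^T.
$$
4. Output: the span of the $u$ leading eigenvectors of $W_h$.

If $h$ is smaller than every eigenvalue spacing, only the diagonal scores survive and the algorithm is NIECE applied to all $p$ components. A larger $h$ lets neighboring components combine into one envelope direction.

Over the $h$-windows containing a material eigenvalue, define
$$
\Delta_U(h)=\min_J\lambda_{\min}(\Gamma_J^TU\Gamma_J),\qquad \nu(h)=\max_J\lambda_{\max}(\Gamma_J^TU\Gamma_J).
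$$
The *local score gap* $\Delta_U(h)$ equals $\Delta_U$ whenever the material eigenvalues are more than $h$ apart from one another. It does not involve the immaterial eigenvalues.

**Lemma 1.** *For every $h>0$, $\operatorname{span}(W_h)=\mathcal E$, $\operatorname{tr}W_h=\operatorname{tr}U$, and $\Delta_U(h)P_{\mathcal E}\le W_h\le\nu(h)P_{\mathcal E}$.*

### 2.2 Theory for the sample algorithm

Let $\widehat{\mathcal E}_h$ be the output for $\widehat M$ and $\widehat U=\widehat\beta\widehat\beta^T$. With maxima taken over $h$-windows, put
$$
\rho=\frac{1+\max_J\operatorname{tr}(M\Pi_J)}{nh^2},\qquad
L=\min\Big\{\log^2\frac eh,\ \max_J\frac{\operatorname{tr}(U\Pi_J)}{h\operatorname{tr}U}\Big\},
$$
and measure the pilot error by
$$
\delta=\mathrm E\min\{1,\ \|\widehat\beta-\beta\|_F^2/\|\beta\|_F^2\}.
$$

**Theorem 1.** *Let $\|M\|\le1$ and $0<h\le1$. For all $n,p,u,r$,*
$$
\mathrm E\operatorname{tr}(Q_{\widehat{\mathcal E}_h}W_h)\le\eta\operatorname{tr}U,\qquad\text{where }\eta=C(\delta+\rho+L\rho^2).
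$$
*Consequently,*
$$
\mathrm E\,\mathcal D^2\le\frac{\operatorname{tr}U}{u\,\Delta_U(h)}\,\eta,\qquad
\mathrm E\operatorname{tr}(P_{\widehat{\mathcal E}_h}P_{\mathcal E})\ge\frac{\operatorname{tr}U}{\nu(h)}(1-\eta).\tag{1}
$$

Material and immaterial eigenvalues may coincide in this theorem. The gain over perturbation theory comes from $\rho$, which involves the variance in a single window. For an evenly spread spectrum, $\rho$ is of order $p/(nh)$, while $\|\widehat M-M\|^2/h^2$ is of order $p/(nh^2)$.

## 3 Limits of envelope estimation in high dimensions

### 3.1 A general lower bound

Given $(M,\beta)$, consider the parameter set
$$
\mathcal O=\{(OMO^T,\beta):\ O^TO=I,\ O\beta=\beta\}.
$$
Its members have the same coefficient matrix, eigenvalues and envelope scores, and their envelopes are the subspaces $O\mathcal E$. Define
$$
\mathcal R=\inf_{\widehat{\mathcal E}}\sup_{\mathcal O}\mathrm E\,\mathcal D^2,
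$$
where the infimum is over all, possibly randomized, $u$-dimensional estimators. These estimators may use knowledge of $\mathcal O$, so a lower bound on $\mathcal R$ also holds for every larger parameter set. The largest expected number of captured dimensions that can be guaranteed is $u(1-\mathcal R)$.

A *group* $B$ is a subset of $\{1,\dots,p\}$. Let it contain $u_B$ material and $d_B$ immaterial indices, and write
$$
m_B=u_B+d_B,\qquad k_B=(u_B-r)_+,\qquad\epsilon_B=\frac{\max_{j\in B}\lambda_j}{\min_{j\in B}\lambda_j}-1.
$$

**Theorem 2.** *For any collection of disjoint groups,*
$$
\mathcal R\ge\frac1{8u}\sum_B\min\Big\{k_B,\ d_B,\ \frac{k_Bd_B}{n\epsilon_B^2}\Big\},
$$
*where the last entry is omitted if $\epsilon_B=0$.*

Each group contains at least $k_B$ material directions orthogonal to $\beta$. Only the variation of the eigenvalues within the group distinguishes these from its immaterial directions.

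### 3.2 A ceiling on the number of captured dimensions

When the groups are narrow enough, almost all of these directions are lost.

**Theorem 3.** *Suppose $N$ disjoint groups contain all material indices and satisfy*
$$
m_B\ge2r+4,\qquad\epsilon_B\le10^{-3}\min\{1,\sqrt{m_B/n}\}.
$$
*Let $\alpha=\max_Bu_B/m_B$ and $m_*=\min_Bm_B$. Then*
$$
u(1-\mathcal R)\le2rN+18\alpha u.\tag{2}
$$
*Moreover, the eigenvectors $\widehat v_j$ of $\widehat M$ with nonzero eigenvalues satisfy*
$$
\mathrm E\max_j\|P_{\mathcal E}\widehat v_j\|^2\le C\Big(\alpha+\frac{\log p}{m_*}\Big).\tag{3}
$$

The term $\alpha u$ reflects chance overlap: a random direction within group $B$ has expected squared projection $u_B/m_B$ on the envelope. Apart from that term, each group yields at most $2r$ dimensions, however many it contains.

## 4 Optimal rates for envelope models

### 4.1 Interleaved spectra

Fix $\lambda_*\in(0,1)$ and $K\ge1$. Let $h_0=r/(Ku)$, and let $\bar\phi=\operatorname{tr}U/u$ be the mean material score. We use two conditions.

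**(C1)** *Interleaving.* The eigenvalues lie in $[\lambda_*,1]$, and $p\ge K/(1-\lambda_*)$. Every subinterval of length $t\ge K/p$ contains at most $Kpt$ eigenvalues, of which at least $pt/K$ are immaterial.

**(C2)** *Balanced scores.* $\bar\phi/K\le\Delta_U(h_0)\le\nu(h_0)\le K\bar\phi$.

For $r=1$, (C2) says that the material scores are comparable and the material eigenvalues are more than $1/(Ku)$ apart. For an example with general $r$, take $\lambda_j=1/2+j/(2p)$ and make every $(p/u)$th eigenvector material, where $p/u\ge2$ is an integer. Assign the material eigenvectors cyclically to the $r$ columns of $\beta$, with equal coefficients. Both conditions then hold with $K=3$.

**Theorem 4.** *Assume (C1), (C2) and $u\ge2r$. The following statements hold with constants, including $C_1$, that depend only on $(\lambda_*,K)$.*

*(a) The minimax risk satisfies*
$$
\mathcal R\asymp\min\Big\{1,\frac{up}{rn}\Big\}.
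$$
*The lower bound does not require (C2). The estimator $\widehat{\mathcal E}_{h_0}$ attains this rate with any pilot satisfying $\delta\le Kp/n$.*

*(b) If $n\ge C_1p$, then*
$$
u(1-\mathcal R)\asymp\min\Big\{u,\frac{rn}p\Big\}+\frac{u^2}p.
$$
*With such a pilot, $\widehat{\mathcal E}_h$ attains the first term for $h=\max\{h_0,C_1p/n\}$. A uniformly random subspace attains the second.*

*(c) If $n\ge C_1p$, every estimator spanned by $u$ eigenvectors of $\widehat M$, however they are selected, satisfies*
$$
\mathrm E\,\mathcal D^2\ge1-C\Big\{\frac up+\frac{(r+\log p)n}{p^2}\Big\}.
$$

For $r=1$ and $1\ll u\ll p/\log p$, the theorem identifies two regimes. If $p\ll n\ll up$, the pilot is consistent for $\beta$, yet every envelope estimator is asymptotically orthogonal to the envelope, in the sense of $\mathcal D$, somewhere on $\mathcal O$. If $up\ll n\ll p^2/\log p$, the smoothed algorithm is consistent while the loss of NIECE tends to its maximum.

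A sharper gap in a Davis–Kahan argument could not give part (a), as the next result shows.

**Proposition 1.** *Assume (C1) and $u\ge2r$. For every $\epsilon>0$ there is $(M',\beta)\in\mathcal O$ with $\|M'-M\|\le\epsilon$ whose envelope is at distance $\mathcal D^2\ge c\min\{1,\epsilon^2u^2/r^2\}$ from $\mathcal E$, where $c=c(\lambda_*,K)$.*

A guarantee that uses only $\|\widehat M-M\|\lesssim\sqrt{p/n}$ therefore requires $n\gg p(u/r)^2$, even if $U$ is known. The true requirement is $n\gg p(u/r)$.

### 4.2 Envelopes in multivariate linear models

For the predictor envelope, let $Y_i=\beta^TX_i+\varepsilon_i$, with $X_i\sim N(0,M)$ and independent centered errors of covariance $\Sigma$. Least squares satisfies
$$
\mathrm E\|\widehat\beta-\beta\|_F^2=\frac{\operatorname{tr}(\Sigma)\operatorname{tr}(M^{-1})}{n-p-1}.
$$
Under (C1), $\delta=O(p/n)$ if $n\ge2p+2$ and $\|\beta\|_F^2\gtrsim\operatorname{tr}\Sigma$.

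For the response envelope, let $Y_i=\beta X_i+\varepsilon_i$, with $\varepsilon_i\sim N(0,M)$ and a fixed design satisfying $n^{-1}\sum_iX_iX_i^T=I_r$. Take $\widehat M$ to be the residual covariance, which has $n-r$ degrees of freedom. Least squares has risk $r\operatorname{tr}(M)/n$, so $\delta=O(p/n)$ if $\|\beta\|_F^2\gtrsim r$.

In both models, for $n\ge2p+2$, the optimal rate is therefore the same whether $\beta$ is known or estimated.

### 4.3 Envelopes in logistic regression and the Cox model

Here $r=1$ and $X\sim N(0,M)$, so the lower bounds apply directly. For a pilot, let $V$ be the class label, or the event indicator when censoring is independent of the covariates and the failure time. Then $\mathrm E(V\mid X)$ depends only on $\beta^TX$, and normality makes $\beta_V=M^{-1}\mathrm E(XV)$ a multiple of $\beta$ (Brillinger, 1982).

Suppose $\|\beta_V\|$ is bounded away from zero. Replacing $\beta$ by $\beta_V$ changes neither the envelope nor (C2). The least squares error is
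$$
\widehat M^{-1}\cdot n^{-1}\sum_iX_i(V_i-\beta_V^TX_i).
$$
The average has mean zero and second moment $O(p/n)$. Under (C1) and $n\ge2p$, $\|\widehat M^{-1}\|$ is bounded outside an event of probability $e^{-cn}$. Hence $\delta=O(p/n)$, and the optimal rate is $\min\{1,up/n\}$.

## 5 Practical considerations

The algorithm adds one eigendecomposition to NIECE. The theory suggests a bandwidth equal to a small multiple of $r/u$ times the range of the spectrum. Since $\Delta_U(h)$ is non-increasing, taking $h$ smaller than $h_0$ by a constant factor affects only the constants. We have not analyzed data-driven choices of $h$ or $u$, and we report no numerical experiments.

The upper bound uses normality and does not exploit sparsity. Theorems 1–3 require neither (C1) nor (C2), but we have shown that they match only under these conditions. Very unequal scores can make the problem harder, and a spectral gap around the whole envelope can make it easier.

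---

# Supplementary Materials

## S1 Proof for Lemma 1

Put $\psi_x(\lambda)=h^{-1/2}\psi\{(\lambda-x)/h\}$. Then $\int\psi_x(\lambda)\psi_x(\lambda')\,dx=\kappa\{(\lambda-\lambda')/h\}$, so
$$
W_h=\int\psi_x(M)U\psi_x(M)\,dx,\qquad\int\psi_x(M)^2\,dx=I.\tag{S1}
$$
This gives the trace identity. For any vector $a$,
$$
a^TW_ha=\int\|\beta^T\psi_x(M)P_{\mathcal E}a\|^2\,dx.
$$
The vector $\psi_x(M)P_{\mathcal E}a$ lies in $\operatorname{span}(\Gamma_J)$ for $J=[x-h/2,x+h/2]$. The two matrix inequalities now follow from (S1).

Distinct translates of $\psi$ are linearly independent. Thus $W_ha=0$ if and only if $\beta^T\Pi_{\{\lambda\}}a=0$ for every eigenvalue $\lambda$. Since $\mathcal E=\sum_\lambda\Pi_{\{\lambda\}}\operatorname{span}(\beta)$, this is equivalent to $a\perp\mathcal E$. ∎

## S2 Proof for Theorem 1

Let $(\widehat\lambda_i,\widehat v_i)$ be the eigenpairs of $\widehat M$, and put $s(z)=n^{-1}\operatorname{tr}\{M(M-z)^{-1}\}$. Cutting the real line into intervals of length $h$ shows that
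$$
\frac{\operatorname{tr}M}{n}\le2h\rho,\qquad
\frac1n\sum_k\frac{\lambda_k}{|\lambda_k-\zeta|^2}\le5\rho\quad\text{whenever }\operatorname{Im}\zeta\ge h.\tag{S2}
$$

### S2.1 A technical lemma

The following lemma bounds the part of $v_j$ carried by distant sample components.

**Lemma S1.** *Under the assumptions of Theorem 1,*
$$
\ell_j:=\mathrm E\sum_i(\widehat v_i^Tv_j)^2\frac{(\widehat\lambda_i-\lambda_j)^2}{(\widehat\lambda_i-\lambda_j)^2+h^2}\le C\Big\{\rho+\frac{|s(\lambda_j+\mathrm ih)|^2}{h^2}\Big\}.
$$

*Proof.* Since $\ell_j\le1$, we may assume that $\rho$ is below a small absolute constant. Set
$$
z=\lambda_j+\mathrm ih,\quad R=(\widehat M-z)^{-1},\quad g_k=v_k^TRv_k,\quad\widehat s=\frac1n\operatorname{tr}(\widehat MR),\quad\bar s=\mathrm E\widehat s.
$$
Also let $\mu=|\bar s|/h$, $\tau=1/(nh^2)\le\rho$, and $w_k=h^2\mathrm E(v_k^T\widehat MRR^*v_k)$. Then
$$
w_k\le\lambda_k\le1,\qquad\sum_kw_k=nh\operatorname{Im}\bar s\le nh^2\mu.\tag{S3}
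$$

First, we derive an exact equation. Gaussian integration by parts gives
$$
\mathrm E(Z_iZ_i^TR)=M\,\mathrm E\{R-n^{-1}RZ_iZ_i^TR-n^{-1}(Z_i^TRZ_i)R\}.
$$
Averaging over $i$ and using $\widehat MR=I+zR$, we obtain
$$
\{\lambda_k(1-\bar s)-z\}\,\mathrm Eg_k=1+\lambda_ke_k,\tag{S4}
$$
where $e_k=n^{-1}\mathrm E(v_k^T\widehat MR^2v_k)+\mathrm E\{(\widehat s-\bar s)g_k\}$.

Second, we bound $e_k$. Suppose a function $f$ has differential $\operatorname{tr}(G\,d\widehat M)$ with $G=G^T$. Since $\|M\|\le1$, the Gaussian Poincaré inequality gives
$$
\mathrm E|f-\mathrm Ef|^2\le\frac4n\,\mathrm E\operatorname{tr}(G\widehat MG^*).
$$
For $g_k$ we have $G=-Rv_kv_k^TR$, and for $\widehat s$ we have $G=-zR^2/n$. Using $\|R\|\le1/h$, $|z|^2\le2$ and (S3),
$$
\operatorname{var}(g_k)\le4\tau w_k/h^2,\qquad\operatorname{var}(\widehat s)\le8\tau^2h^2\mu.
$$
Therefore
$$
|e_k|\le\tau w_k+(32\tau^3\mu w_k)^{1/2}\le C\rho\{(1+\mu)w_k\}^{1/2}.\tag{S5}
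$$

Third, we compare $\bar s$ with $s(z)$. Let $\underline m$ be the Stieltjes transform at $z$ of the expected spectral distribution of the $n\times n$ Gram matrix $(Z_i^TZ_l/n)_{i,l}$. Then $1-\bar s=-z\underline m$, and Jensen's inequality gives $\operatorname{Im}\underline m\ge h|\underline m|^2>0$. Hence
$$
\zeta:=\frac z{1-\bar s}=-\frac1{\underline m}
$$
satisfies $\operatorname{Im}\zeta\ge h$ and $\zeta-z=\zeta\bar s$. By (S4),
$$
1+z\,\mathrm Eg_k=\frac{\lambda_k(1+\zeta e_k)}{\lambda_k-\zeta}.
$$
The left sides sum to $n\bar s$, so
$$
\bar s-s(z)=\frac1n\sum_k\frac{\lambda_k\zeta}{\lambda_k-\zeta}\Big(\frac{\bar s}{\lambda_k-z}+e_k\Big).
$$
Since $|\zeta|^2\le2|\lambda_k-\zeta|^2+2$, (S2) gives $n^{-1}\sum_k\lambda_k|\zeta|^2/|\lambda_k-\zeta|^2\le14\rho$. By Cauchy–Schwarz, (S2), (S3) and (S5),
$$
\frac{|\bar s-s(z)|}h\le C\sqrt\rho\,\big\{\mu\sqrt\rho+\rho\sqrt{\mu(1+\mu)}\big\}\le C\rho(1+\mu).
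$$
As $\rho$ is small and $\operatorname{Im}s(z)\le5h\rho$, we conclude that
$$
\mu\le\frac{2|s(z)|}h+C\rho,\qquad\frac{\operatorname{Im}\bar s}h\le C\rho(1+\mu).\tag{S6}
$$

Finally, put $\omega=\lambda_j\bar s/(\mathrm ih)$, so that $|\omega|\le\mu$ and $0\le\operatorname{Re}\omega\le\operatorname{Im}\bar s/h$. Equation (S4) with $k=j$ reads $-\mathrm ih\,\mathrm Eg_j=(1+\lambda_je_j)/(1+\omega)$. Thus
$$
\ell_j=1-h\operatorname{Im}\mathrm Eg_j=\operatorname{Re}\frac{\omega-\lambda_je_j}{1+\omega}\le\operatorname{Re}\omega+|\omega|^2+|e_j|.
$$
The claim follows from (S5) and (S6). ∎

### S2.2 Completion of the proof

Let $F(x)=\psi_x(M)\beta$ and $\widehat F(x)=\psi_x(\widehat M)\widehat\beta$, with the norm $\|F\|_2^2=\int\|F(x)\|_F^2\,dx$. By (S1), $\widehat Q=Q_{\widehat{\mathcal E}_h}$ minimizes $\|Q\widehat F\|_2$ over projections of rank $p-u$. Since $Q_{\mathcal E}F=0$,
$$
\|\widehat QF\|_2\le\|Q_{\mathcal E}\widehat F\|_2+\|\widehat F-F\|_2\le2\|\widehat F-F\|_2.
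$$
Writing $D=\int\{\psi_x(\widehat M)-\psi_x(M)\}^2dx$, we obtain
$$
\operatorname{tr}(\widehat QW_h)\le\min\{\operatorname{tr}U,\ 8\|\widehat\beta-\beta\|_F^2\}+8\operatorname{tr}(UD).\tag{S7}
$$

The law of $\widehat M$ is invariant under conjugation by each reflection $I-2v_jv_j^T$. Hence $\mathrm ED$ is diagonal in the basis $(v_j)$. Moreover,
$$
\int\{\psi(x-t)-\psi(x)\}^2dx\le\min\{2,\pi^2t^2\}\le\frac{12t^2}{1+t^2}.
$$
It follows that $\mathrm E\operatorname{tr}(UD)\le12\sum_j\phi_j\ell_j$. By (S7) and Lemma S1, it remains to prove
$$
\sum_j\phi_j|s(\lambda_j+\mathrm ih)|^2\le CLh^2\rho^2\operatorname{tr}U.\tag{S8}
$$

Summing over windows gives $|s(\lambda_j+\mathrm ih)|\le Ch\rho\log(e/h)$. This proves (S8) with the first entry in the definition of $L$.

For the second entry, let $\mathcal P$ be the Poisson kernel at height $h/2$. The Poisson formula and Jensen's inequality give
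$$
|s(\lambda+\mathrm ih)|^2\le\int\mathcal P(\lambda-x)\,|s(x+\mathrm ih/2)|^2dx.
$$
Uniformly in $x$, we have $\sum_j\phi_j\mathcal P(\lambda_j-x)\le C\max_J\operatorname{tr}(U\Pi_J)/h$. A residue calculation and (S2) give
$$
\int|s(x+\mathrm ih/2)|^2dx=\frac{2\pi h}{n^2}\sum_{k,l}\frac{\lambda_k\lambda_l}{(\lambda_k-\lambda_l)^2+h^2}\le Ch^2\rho^2.
$$
This proves (S8), and hence the first assertion. Both inequalities in (1) then follow from Lemma 1. ∎

## S3 Proof for Theorem 2

Draw $O$ from Haar measure on the group $\{O:O^TO=I,\ O\beta=\beta\}$, and generate the data from $(OMO^T,\beta)$. It suffices to bound the average risk. Put $T=O^TP_{\widehat{\mathcal E}}O$. The unnormalized loss is
$$
\|T-P_{\mathcal E}\|_F^2=\operatorname{tr}\{P_{\mathcal E}(I-T)\}+\operatorname{tr}(Q_{\mathcal E}T).\tag{S9}
$$

Fix a group with $k=k_B>0$ and $d=d_B>0$. In the span of its material eigenvectors, choose orthonormal vectors $a_1,\dots,a_k$ orthogonal to the columns of $\beta$. Let $b_1,\dots,b_d$ be its immaterial eigenvectors, which are also orthogonal to $\beta$. Define
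$$
R_B=\sum_i\mathrm E(1-a_i^TTa_i)+\sum_j\mathrm E(b_j^TTb_j).
$$
By (S9), $2u\,\mathrm E\mathcal D^2\ge\sum_BR_B$.

For $A=b_ja_i^T-a_ib_j^T$, the rotations $e^{tA}$ fix $\beta$. Let $S_{ij}$ be the derivative of the log-likelihood along $Oe^{tA}$ at $t=0$. The Gaussian Fisher information formula gives
$$
\mathrm ES_{ij}^2=\frac n2\|M^{-1/2}(AM-MA)M^{-1/2}\|_F^2\le n\epsilon_B^2.
$$
Here we used that $A$ is supported on the group, that $\|A\|_F^2=2$, and that $(\lambda-\lambda')^2/(\lambda\lambda')\le\epsilon_B^2$ within the group.

By invariance, the Haar average of $\mathrm E(a_i^TTb_j\mid O)$ is unchanged when $O$ is replaced by $Oe^{tA}$. The statistic is bounded and the likelihood is smooth, so we may differentiate at zero. This yields
$$
\mathrm E(a_i^TTa_i-b_j^TTb_j)=\mathrm E\{(a_i^TTb_j)S_{ij}\}.
$$
Sum over $i,j$, apply Cauchy–Schwarz, and use $\sum_i(a_i^TTb_j)^2\le b_j^TTb_j$. We obtain
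$$
kd-\max(k,d)R_B\le(n\epsilon_B^2\,kd\,R_B)^{1/2}.
$$
Hence either $R_B\ge\min(k,d)/2$ or $R_B\ge kd/(4n\epsilon_B^2)$. Summing over the groups proves the theorem. ∎

## S4 Proof for Theorem 3

We use three standard facts.

* **Bakry–Émery criterion.** On a compact connected Riemannian manifold, suppose $\operatorname{Ric}+\operatorname{Hess}H\ge\gamma>0$. Under the law proportional to $e^{-H}$, every 1-Lipschitz $f$ satisfies $\operatorname{var}f\le1/\gamma$ and $\Pr(f>\mathrm Ef+t)\le e^{-\gamma t^2/2}$ (Bakry, Gentil and Ledoux, 2014, Chapters 4–5).
* **Curvature.** With the Frobenius metric, $SO(q)$ has Ricci curvature $(q-2)/4$ (Anderson et al., 2010, Appendix F).
* **Sample covariance.** For $n$ standard Gaussian vectors in $\mathbb R^m$, the sample covariance differs from $I$ by at most $4\sqrt{m/n}+4m/n$ in operator norm, with probability at least $1-2e^{-m/2}$ (Davidson and Szarek, 2001, Theorem II.13).

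### S4.1 The posterior within a group

Split the span of the eigenvectors in group $B$ orthogonally as $\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_1$ has dimension $r$ and contains the projections of the columns of $\beta$. Let $O_B=I_r\oplus G$, with $G$ Haar distributed on $SO(m_B-r)$, independently over groups. Let $O$ act as $O_B$ on each group and as the identity elsewhere. Since $O\beta=\beta$, this defines a prior on $\mathcal O$.

The likelihood factorizes over groups, and therefore so does the posterior. Fix a group and write $m=m_B$, $\epsilon=\epsilon_B$ and $\lambda=\min_{j\in B}\lambda_j$. Let $M_B$ and $\widehat M_B$ be the compressions of $M$ and $n^{-1}\sum_iZ_iZ_i^T$ to the group, and put
$$
A=\lambda M_B^{-1}-I,\qquad T=\widehat M_B/\lambda-I.
$$
Then $\|A\|\le\epsilon$. In block notation for $\mathcal V_1\oplus\mathcal V_2$, the posterior density of $G$ is proportional to $e^{-H_2-H_1}$, where
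$$
H_2=\frac n2\operatorname{tr}(GA_{22}G^TT_{22}),\qquad H_1=n\operatorname{tr}(GA_{21}T_{12}).
$$

Call the group *good* if $n\epsilon\|T\|\le m/48$. This event is determined by the data. Its probability is at least $1-2e^{-m/2}$, because with that probability
$$
n\epsilon\|T\|\le n\epsilon^2+8\epsilon\sqrt{nm}+8\epsilon m\le0.017\,m.
$$

Suppose the group is good, and let $\pi_t\propto e^{-H_2-tH_1}$ for $0\le t\le1$. Along a geodesic $Ge^{s\Xi}$ with $\|\Xi\|_F=1$, direct differentiation gives
$$
|H_2''|\le2n\epsilon\|T\|,\qquad|H_1''|\le n\epsilon\|T\|.
$$
The Ricci curvature is $(m-r-2)/4\ge m/8$. Every $\pi_t$ therefore satisfies the Bakry–Émery condition with $\gamma=m/16$.

The law $\pi_0$ is invariant under $G\mapsto GD$ for all sign matrices $D$ of determinant one that are diagonal in an eigenbasis of $A_{22}$. These matrices average to zero, so $\mathrm E_{\pi_0}G=0$. The matrix $A_{21}T_{12}$ has rank at most $r$, so $H_1$ has Lipschitz constant at most $\sqrt r\,m/48$. For any $V$ with $\|V\|_F=1$,
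$$
\Big|\frac d{dt}\mathrm E_{\pi_t}\langle V,G\rangle\Big|=\big|\operatorname{cov}_{\pi_t}(\langle V,G\rangle,H_1)\big|\le\frac{16}m\cdot\frac{\sqrt r\,m}{48}=\frac{\sqrt r}3.
$$
Integrating over $t$ gives $\|\mathrm E_{\pi_1}G\|_F^2\le r/9$.

Let $\Pi_B$ project onto the span of the group. We have shown that, for a good group, any data-dependent vector $w$ and any $j\in B$,
$$
\|\mathrm E(O_B\mid\text{data})\|_F^2\le2r,\qquad\operatorname{var}(w^TO_Bv_j\mid\text{data})\le\frac{16}{m_B}\|\Pi_Bw\|^2.\tag{S10}
$$

### S4.2 Proof of (2)

Let $\Gamma_B$ collect the material eigenvectors of the group. The number of captured dimensions is $\sum_B\|P_{\widehat{\mathcal E}}O_B\Gamma_B\|_F^2$. Apply (S10) to an orthonormal basis of $\widehat{\mathcal E}$, separating squared means from variances. The posterior expected contribution of a good group is at most
$$
2r+16\frac{u_B}{m_B}\operatorname{tr}(P_{\widehat{\mathcal E}}\Pi_B).
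$$
These contributions sum to at most $2rN+16\alpha u$.

A bad group contributes at most $u_B$. The expected contribution of all bad groups is therefore at most
$$
\sum_B2u_Be^{-m_B/2}\le\sum_B\frac{2u_B}{m_B}\le2\alpha u.
$$
This proves (2).

### S4.3 Proof of (3)

Repeat Section S4.1 with $\mathcal V_1=\{0\}$, conditioning only on the $Z_i$. Now $H_1=0$, so the posterior mean of $O_B$ vanishes on good groups. Put $f_j=\|P_{\mathcal E}O^T\widehat v_j\|$. By equivariance, the law of $\max_jf_j$ does not depend on $O$, so it suffices to bound its second moment under this prior.

If all groups are good, the product posterior satisfies the Bakry–Émery condition with $\gamma=m_*/16$. Each $f_j$ is 1-Lipschitz in $O$, and (S10) gives $\mathrm E(f_j^2\mid\text{data})\le16\alpha$. Concentration and a union bound yield
$$
\mathrm E\Big(\max_jf_j^2\,\Big|\,\text{data}\Big)\le32\alpha+\frac{64(1+\log p)}{m_*}.
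$$
Some group is bad with probability at most $\min\{1,2pe^{-m_*/2}\}\le C\log p/m_*$. Since $f_j\le1$, (3) follows. ∎

## S5 Proofs for Theorem 4 and Proposition 1

Constants in this section depend on $(\lambda_*,K)$. Conditions (C1) and (C2) hold throughout $\mathcal O$ if they hold at one point. The choice $\widehat\beta=\beta$ is allowed when bounding $\mathcal R$.

**Upper bounds on the risk.** Since $U$ has rank at most $r$, (C2) implies that an $h_0$-window contains at most $r$ material eigenvalues. For $h_0\le h\le1$, an $h$-window is covered by at most $2h/h_0$ such windows. Also $\nu(h)=\max_J\|\beta^T\Pi_J\beta\|$ and $ph\ge1/K$. Together with (C1), these facts give
$$
L\le2K^2,\qquad\frac{\operatorname{tr}U}{\nu(h)}\ge\frac r{2K^2h},\qquad\rho\le\frac{Cp}{nh}.
$$

For $h=h_0$ and $x=up/(rn)$, Theorem 1 gives $\mathrm E\mathcal D^2\le C(x+x^2)$. Since $\mathcal D^2\le1$, the upper bound in (a) follows.

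For $h=\max\{h_0,C_1p/n\}$, with $C_1$ large and $n\ge C_1p$, we have $\eta\le1/2$. By (1), the algorithm captures at least $cr/h\ge c'\min\{u,rn/p\}$ dimensions in expectation. A uniformly random subspace captures $u^2/p$. This proves the lower bound on $u(1-\mathcal R)$ in (b).

**Lower bound in (a).** Form groups by dividing $[\lambda_*,1]$ into
$$
N=\min\{\lfloor u/(2r)\rfloor,\ \lfloor(1-\lambda_*)p/K\rfloor\}
$$
equal intervals. Then $N\asymp u/r$, and (C1) gives
$$
\epsilon_B\le C/N,\qquad d_B\ge cp/N,\qquad k_B\le K^2d_B,\qquad\sum_Bk_B\ge u-rN\ge u/2.
$$
Theorem 2 yields $\mathcal R\ge c\min\{1,pN/n\}$, as required.

**The ceiling in (b), and part (c).** Divide $[\lambda_*,1]$ instead into $N=\lceil C_2n/p\rceil$ equal intervals, where $n\ge p$. Choose $C_2$ and $C_3$ sufficiently large.

If $p/N\le C_3r$, then $rn/p^2\ge c$, and both claims hold trivially after enlarging their constants. Otherwise (C1) gives $m_B\ge cp/N\ge2r+4$. We also have $\epsilon_B\le C/N$, so $\epsilon_B\le C/C_2$ and $n\epsilon_B^2/m_B\le C/C_2$. Theorem 3 therefore applies.

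By (C2), $u_B\le r+Ku/N$. Hence
$$
\alpha\le C\Big(\frac{rn}{p^2}+\frac up\Big),\qquad m_*\ge\frac{cp^2}n.
$$
Since $u\le p$, inequality (2) gives $u(1-\mathcal R)\le C(rn/p+u^2/p)$. Combined with $u(1-\mathcal R)\le u$, this completes (b). Any span of $u$ sample eigenvectors has $1-\mathcal D^2\le\max_j\|P_{\mathcal E}\widehat v_j\|^2$, so (3) gives (c). ∎

**Proof of Proposition 1.** Use the groups from the lower bound in (a). In each group, form $\min(k_B,d_B)$ disjoint pairs $(a_i,b_i)$ from the vectors of Section S3, and rotate every pair through an angle $\vartheta\le1$. The resulting matrix $O$ fixes $\beta$, preserves each group and satisfies $\|O-I\|\le\vartheta$.

On each group, $M$ is within $Cr/u$ of a multiple of the identity. Therefore
$$
\|OMO^T-M\|\le\frac{C\vartheta r}u,\qquad\mathcal D^2=\frac{\sin^2\vartheta}u\sum_B\min(k_B,d_B)\ge c\vartheta^2.
$$
Take $\vartheta=\min\{1,\epsilon u/(Cr)\}$. ∎

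## References

Allez, R. and Bouchaud, J.-P. (2012). Eigenvector dynamics: general theory and some applications. *Physical Review E* 86, 046202.

Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Castelli, L. (2026). Estimation of projection operators with Gaussian noise. arXiv:2603.26850.

Cook, R. D., Helland, I. S. and Su, Z. (2013). Envelopes and partial least squares regression. *Journal of the Royal Statistical Society B* 75, 851–877.

Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica* 20, 927–960.

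Cook, R. D. and Zhang, X. (2015). Foundations for envelope models and methods. *Journal of the American Statistical Association* 110, 599–611.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland.

Finocchio, G. and Krivobokova, T. (2023). An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.

Jacobson, T. and Kwon, O.-R. (2025). Envelope-guided regularization for improved prediction in high-dimensional multivariate regression. arXiv:2501.11791.

Kwon, O.-R. and Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151, 233–264.

Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.

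Ramdani, K., Takahashi, T., Tenenbaum, G. and Tucsnak, M. (2005). A spectral approach for the exact observability of infinite-dimensional systems with skew-adjoint generator. *Journal of Functional Analysis* 226, 193–229.

Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 58, 1565–1589.

Zhang, X., Deng, K. and Mai, Q. (2023). Envelopes and principal component regression. *Electronic Journal of Statistics* 17; arXiv:2207.05574.
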